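\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Ax}{\mathsf{A}}
\newcommand{\Vt}{\widetilde{V}}

\begin{document}

\title[Non-Borel Estimators of a Translation Parameter]
{Non-Borel Estimators of a Translation Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of an unknown translate of a known distribution on
$\R$ from $n$ samples, judging an estimator by its worst-case chance of
landing within a given tolerance. No Borel estimator exceeds the bound set by
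the shift-invariant ones. We ask whether any estimator does. For every
$n\geq2$ the answer is yes: there is a distribution for which all Borel
estimators and all shift-invariant estimators have quality near $0$, while a
Lebesgue measurable estimator has quality near $1$. For $n=1$ the answer is
independent of ZFC. It is no exactly when Freiling's axiom of symmetry for
null sets holds in every number of variables. For one explicit distribution,
the optimal randomized quality at vanishing tolerance is $1/\kappa$, where
$\kappa$ is the largest number of variables for which that axiom holds.
\end{abstract}

\maketitle

\section{Introduction}

Symmetry is one of the oldest tools for finding good estimators. When the data
come from an unknown translate of a known distribution on $\R$, the
Hunt--Stein theorem says that the minimax value can be computed from
estimators that commute with translations; see \cite{bondar,eaton,kiefer}. The
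proof averages over the parameter and applies Fubini's theorem. It therefore
requires more of an estimator than the problem does, since the problem only
involves the chance of success at one parameter value at a time.

In this paper we ask what that extra requirement costs. We use the setting of
Abrams, Ganzell, Landau, Landau, Pommersheim, and Zaslow \cite{abrams}. A
Borel probability distribution $\mu$ on $\R$ and a tolerance $\delta>0$ are
given. We observe
$$\x=\z+\theta=(z_1+\theta,\ldots,z_n+\theta),$$
where the noise $\z$ has law $\mu^n$, and we write $\mu_\theta^n$ for the law
of $\x$. An \emph{estimator} is any function $e:\R^n\to\R$, and its
\emph{quality} is
\begin{equation}\label{Def:Quality}
Q(e)=\inf_\theta Q^\theta(e),\qquad
Q^\theta(e)=\mu^n\{\z:|e(\z+\theta)-\theta|<\delta\}.
\end{equation}
A footnote in \cite{abrams} raises the possibility that the set in
(\ref{Def:Quality}) is not measurable and proposes a convention, which we read
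as the use of inner measure. It then sets the matter aside in favor of
absolutely continuous and purely atomic distributions. We adopt inner measure
throughout, so that an estimator gets credit only for Borel sets on which it
succeeds.

An estimator is \emph{shift-invariant} if $e(\x+c)=e(\x)+c$ for all $\x$ and
$c$. Let $S_{\mu,n}=S_{\mu,n}(\delta)$ be the supremum of the qualities of
Borel shift-invariant estimators, as in \cite[Section 2]{abrams}, and let
$V_{\mu,n}=V_{\mu,n}(\delta)$ be the supremum over all estimators. Our
question is whether
$$V_{\mu,n}=S_{\mu,n}.$$
For the two classes of distributions named in the footnote, equality does hold
(Section~\ref{Sec:Regular}). In general, the answer depends on the number of
samples.

With two or more samples, equality fails as badly as it can
(Section~\ref{Sec:Several}). For every $n\geq2$ and $\epsilon>0$ we construct
a compactly supported $\mu$ with
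$$S_{\mu,n}\leq\epsilon\qquad\text{and}\qquad V_{\mu,n}\geq1-\epsilon .$$
When $n=2$ our estimator returns the exact value of $\theta$ almost surely,
whatever $\theta$ is. This is a theorem of ZFC, and it does not depend on the
inner measure convention: the estimator is Lebesgue measurable, and all the
probabilities in (\ref{Def:Quality}) exist in the ordinary sense. It is
conjectured in \cite{abrams} that every distribution on $\R$ has an optimal
estimator that is shift-invariant. Our example refutes this if such estimators
may compete, although it says nothing about the conjecture for Borel
estimators. The estimator is a relative of Schulman's example on the trivalent
tree \cite[Section 6]{abrams}. His estimator deletes a letter from a reduced
word, and ours deletes a term from an expansion in a Hamel basis.

With one sample, the question cannot be decided in ZFC
(Sections~\ref{Sec:OneBound} and~\ref{Sec:OneExample}). Let
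$\kappa\in\{1,2,\ldots,\infty\}$ be the largest number of variables for which
Freiling's axiom of symmetry for null sets holds; see
Definition~\ref{Def:Kappa}. We prove that $V_{\mu,1}=S_{\mu,1}$ for all $\mu$
and $\delta$ if and only if $\kappa=\infty$. Moreover, $\kappa$ can be read
off from a single distribution. Let $\mu$ be the law of
\begin{equation}\label{Eqn:Explicit}
\frac1{v_0!}+\frac1{v_1!}+\frac1{v_2!}+\cdots,
\end{equation}
where $v_0=1$ and a fair coin decides whether $v_{t+1}$ is $2v_t$ or $2v_t+1$.
As $\delta\to0$, the bound $S_{\mu,1}$ tends to $0$, but the optimal quality
of a randomized estimator tends to exactly $1/\kappa$. This limit is $1$ under
the continuum hypothesis, and it is $1/k$ in the random real model with
$2^{\aleph_0}=\aleph_k$.

Set theory has entered statistics before. The perfect discrimination of
mutually singular measures is known to be sensitive to measurability and to
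additional axioms \cite{gardner,mauldin}, and Hardin and Taylor \cite{hardin}
use well-orderings to make predictions. The closest precedent for our
one-sample results is the theorem of Ben-David, Hrube\v{s}, Moran, Shpilka,
and Yehudayoff \cite{bendavid} that a certain nonparametric learning problem
is solvable if and only if $2^{\aleph_0}<\aleph_\omega$. Hart \cite{hart}
relates that theorem to Kuratowski's decompositions and shows that the
learners cannot be Borel. We borrow from \cite{bendavid} the ideas of
compressing a finite set to a subset of bounded size and of leaving one point
out. The connection between axioms of symmetry and Fubini theorems for
nonmeasurable functions comes from Freiling \cite{freiling} and Shipman
\cite{shipman}. To our knowledge, neither the gap in ZFC nor the equivalence
for one sample has been observed before.

\section{The regular case: upper bounds}
\label{Sec:Regular}

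We begin with the situations in which $S_{\mu,n}$ cannot be exceeded. Part (b)
below is the classical Hunt--Stein bound. We include its proof because part
(c) uses the same computation.

\begin{thm}\label{Thm:Regular}
Let $\mu$, $n$, and $\delta$ be given. An estimator $e$ satisfies
$Q(e)\leq S_{\mu,n}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $e$ is shift-invariant;
\item[(b)] $e$ is Borel;
\item[(c)] $\mu$ is purely atomic or absolutely continuous.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By inner regularity it is enough to show that $\mu^n(C)\leq S_{\mu,n}$ for
every compact $C\subset\{|e|<\delta\}$. For $\y$ with $y_1=0$, the set
$\{t:\y+t\in C\}$ is compact and has diameter less than $2\delta$. Let $f(\y)$
be the average of its least and greatest elements, or $0$ if it is empty. These
two elements are semicontinuous functions of $\y$ on the compact set where
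they exist, so $f$ is Borel. The estimator $s(\y+t)=t-f(\y)$ is Borel and
shift-invariant, and $|s|<\delta$ on $C$.

(b) For $\gamma\in\R$ define the shift-invariant estimator
$$s_\gamma(\x)=x_1-\gamma+e(\x-x_1+\gamma).$$
Then $e(\z+\theta)-\theta=s_{\theta+z_1}(\z)$. Average $Q^\theta(e)$ over
$\theta\in Y=[0,L]$, apply Fubini's theorem, and substitute
$\gamma=\theta+z_1$. Since $Q(s_\gamma)\leq S_{\mu,n}$, we get
\begin{equation}\label{Eqn:Average}
Q(e)\leq S_{\mu,n}+\int\frac{|(Y+z)\setminus Y|}{|Y|}\,d\mu(z),
\end{equation}
where $|\cdot|$ is length. The last term tends to $0$ as $L\to\infty$.

(c) Suppose that $\mu$ is purely atomic. Then every set is measurable for
$\mu^n$, and by (a) the same computation gives (\ref{Eqn:Average}) for every
finite $Y$, with $|\cdot|$ denoting cardinality. Now let $Y$ run through a
F{\o}lner sequence in the countable abelian group generated by the atoms.

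Suppose instead that $\mu$ is absolutely continuous. For each rational
$\theta$ choose a Borel set $B_\theta\subset\{|e-\theta|<\delta\}$ with
$\mu_\theta^n(B_\theta)\geq Q(e)$. Let $e'(\x)$ be the average of the infimum
and the supremum of $\{\theta\in\Q:\x\in B_\theta\}$, or $0$ if this set is
empty. Then $e'$ is Borel, and $|e'-\theta|\leq\delta$ on $B_\theta$. The map
$\theta\mapsto\mu^n_\theta$ is continuous in total variation, so $e'$ has
quality at least $Q(e)$ at every tolerance $\delta'>\delta$. By (b),
$Q(e)\leq S_{\mu,n}(\delta')$.

It remains to let $\delta'$ decrease to $\delta$. If $s$ is Borel and
shift-invariant, the part of $\{\delta\leq|s|<\delta'\}$ inside a fixed cube
has Lebesgue measure $O(\delta'-\delta)$, uniformly in $s$. By absolute
continuity, $S_{\mu,n}(\delta')\to S_{\mu,n}(\delta)$.
\end{proof}

\section{Several samples: examples}
\label{Sec:Several}

\subsection{Warm-up: an atom and a Gaussian}

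If we assume the continuum hypothesis, it is enough to mix the two types of
distribution in Theorem~\ref{Thm:Regular}(c). The estimator below is the one
suggested by Freiling's dart-throwing argument \cite{freiling}.

\begin{example}
Assume the continuum hypothesis, and let $\mu$ be the equal mixture of a point
mass at $0$ and a standard Gaussian. Then $V_{\mu,2}\geq3/4$, while
$S_{\mu,2}\leq1/2+\delta$.
\end{example}

\begin{proof}
Well-order $\R$ so that each point has countably many predecessors, and guess
the earlier of the two samples. A Gaussian sample almost surely comes later
than $\theta$. So the guess is almost surely exact when at least one sample
comes from the atom, an event of probability $3/4$.

A Borel shift-invariant estimator has the form $x_1+f(y)$ with $y=x_2-x_1$.
Take $\theta=0$. The case of two atoms contributes at most $1/4$ to the
quality. In each of the two mixed cases $y$ is a standard Gaussian, and
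success means $|f(y)|<\delta$ in one and $|f(y)-y|<\delta$ in the other. Both
can hold only if $|y|<2\delta$, so together these cases contribute at most
$\frac14(1+4\delta/\sqrt{2\pi})$. In the last case $x_1$ is Gaussian with
variance $1/2$ given $y$, which contributes at most
$\frac14\cdot2\delta/\sqrt\pi$. The total is less than $1/2+\delta$.
\end{proof}

\subsection{An example in ZFC}

With a singular continuous distribution we can drop the continuum hypothesis
and make the gap as large as possible.

\begin{thm}\label{Thm:Several}
Let $n\geq2$ and $\delta,\epsilon>0$. There are a compactly supported
distribution $\mu$ with $S_{\mu,n}\leq\epsilon$ and an estimator $e$ such that
$$\mu_\theta^n\{\x:e(\x)=\theta\}\geq1-\epsilon\qquad\text{for all }\theta\in\R.$$
If $n=2$, this probability can be taken to be $1$. The estimator is Lebesgue
measurable, and it is measurable for the completion of every $\mu_\theta^n$.
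\end{thm}

Here is the idea. Suppose that the noise is $\pm h$, where the sign is fair
and $h$ is drawn from an atomless distribution on a Hamel basis. The
difference of two samples reveals the two basis elements involved, but it does
not distinguish the noise $(z_1,z_2)$ from $(-z_2,-z_1)$. A shift-invariant
estimator must therefore choose blindly between $\theta$ and $\theta+z_1+z_2$.
On the other hand, $\theta$ involves only finitely many basis elements, and
almost surely the two new ones are not among them. So the true shift is the
candidate with the shorter expansion. We will run many copies of this
construction in separate ``channels'' to multiply the ambiguity. To keep the
ambiguity when $n>2$, we will occasionally mask a channel with uniform digits.

Fix an integer $m\geq1$ and a number $p\in[0,1/2]$, to be chosen later. A
\emph{position} is a pair $(v,j)$ with $v\geq1$ and $1\leq j\leq m$. The
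positions with a given $j$ form \emph{channel} $j$. We identify $(v,j)$ with
the integer $i=m(v-1)+j$, and we set
$$M_i=n2^{v+1},\qquad w_i=\frac{w_{i-1}}{2^{i+3}M_i},$$
where $w_0$ is chosen so that $w_m=2\delta$. For every $i\geq0$,
\begin{equation}\label{Eqn:Tail}
\sum_{l>i}M_lw_l=\sum_{l>i}2^{-l-3}w_{l-1}\leq2^{-i-3}w_i .
\end{equation}
Let $D$ be the compact set of sums $\sum_{i\geq1}d_iw_i$ with integer
\emph{digits} $|d_i|\leq2M_i$.

\begin{lem}\label{Lem:Digits}
Let $d_1,d_2,\ldots$ be integers with $\sup|d_i|/M_i<\infty$, and let
$t=\sum d_iw_i$.
\begin{enumerate}
\item[(a)] If $|d_i|\leq4M_i$ for all $i$ and $d_l$ is the first nonzero
digit, then $|t|\geq(|d_l|-\frac12)w_l$. In particular, each element of $D$
determines its digits.
\item[(b)] If $t\in\Z w_0$, then $d_i=0$ for all large $i$.
\item[(c)] The set $D$ has Lebesgue measure zero.
\end{enumerate}
\end{lem}

\begin{proof}
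Part (a) follows from (\ref{Eqn:Tail}). In (b), the tail
$\sum_{l>i}d_lw_l=t-\sum_{l\leq i}d_lw_l$ is an integer multiple of $w_i$. By
(\ref{Eqn:Tail}) its absolute value is less than $w_i$ when $i$ is large. So
all late tails vanish, and hence so do all late digits. For (c), cover $D$ by
$\prod_{l\leq i}(4M_l+1)$ intervals of length $w_i$. Their total length tends
to $0$.
\end{proof}

A \emph{branch} is a set $\beta=\{v_0,v_1,\ldots\}$ with $v_0=1$ and
$v_{t+1}\in\{2v_t,2v_t+1\}$. Distinct branches have finite intersection. A
\emph{signed branch} is a sequence $\pm\chi_\beta$, indexed by $v\geq1$, where
$\chi_\beta$ is the characteristic function of a branch.

We define $\mu$ to be the law of $\sum d_iw_i$, where the strings of digits in
the $m$ channels are chosen independently, as follows.
\begin{itemize}
\item With probability $1-p$ the channel is \emph{clear}. Its string is a
signed branch, with the sign and the branch chosen by fair coin tosses.
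\item With probability $p$ the channel is \emph{masked}. Its digits are
independent, and $d_i$ is uniform on the integers in $[-M_i,M_i]$.
\end{itemize}
By (\ref{Eqn:Tail}), $\mu$ is supported in $[-w_0/8,w_0/8]$. We write $d^j_a$
for the string in channel $j$ of the noise $z_a$.

\begin{lem}\label{Lem:Invariant}
For this distribution, $S_{\mu,n}\leq\exp(-mp^{n-2}/32)$, where $p^0=1$.
\end{lem}

\begin{proof}
We work on the probability space that records all $nm$ strings, together with
their labels ``clear'' or ``masked.'' Put $t^j=d_1^j+d_2^j$. Let $E_j$ be the
event that in channel $j$, samples $1$ and $2$ are clear with the same sign,
and each sample $a\geq3$ is masked and has the property that $d^j_a-t^j$ still
obeys the bounds $M_i$. When samples $1$ and $2$ are clear, the entries of
$t^j$ are at most $2$ in absolute value. Hence
$$\Pr(E_j)\geq\frac{(1-p)^2}{2}\,p^{n-2}
\left(1-(n-2)\sum_{v\geq1}\frac{2}{n2^{v+2}+1}\right)\geq\frac{p^{n-2}}{16}.$$

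Define a map $\tau_j$ of the probability space as follows. On $E_j$ it
subtracts $t^j$ from each of the $n$ strings in channel $j$, keeping the
labels. Off $E_j$ it is the identity. On $E_j$ the pair $(d_1^j,d_2^j)$
becomes $(-d_2^j,-d_1^j)$ and $t^j$ becomes $-t^j$, so $\tau_j$ is an
involution preserving $E_j$. It also preserves the measure. Indeed, the map on
the first two strings preserves their law, and for fixed $t^j$ each masked
digit is moved bijectively from one subset of its range to another. The maps
$\tau_j$ act on different channels, so they commute. For
$I\subset\{1,\ldots,m\}$ let $\tau_I=\prod_{j\in I}\tau_j$.

Fix an outcome $\omega$, and let $J=\{j:\omega\in E_j\}$. If
$I\cap J\neq I'\cap J$, the noise vectors of $\tau_I\omega$ and
$\tau_{I'}\omega$ differ by a diagonal shift whose digits are at most $2$ in
absolute value. Every branch contains $1$, so the first nonzero digit of this
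shift is $\pm2$ and occurs in one of the first $m$ positions. By
Lemma~\ref{Lem:Digits}(a), the shift exceeds $w_m=2\delta$ in absolute value.
A shift-invariant estimator $s$ cannot have $|s|<\delta$ at both noise
vectors.

Thus $s$ succeeds at $\tau_I\omega$ for at most a fraction $2^{-|J|}$ of the
sets $I$. Since each $\tau_I$ preserves the measure and the events $E_j$ are
independent,
$$Q(s)\leq\E\,2^{-|J|}=\prod_{j=1}^m\left(1-\tfrac12\Pr(E_j)\right)
\leq\exp(-mp^{n-2}/32).$$
\end{proof}

\begin{lem}\label{Lem:Hamel}
There is a Lebesgue measurable estimator $e$ such that for every $\theta$, the
following holds almost surely. If every channel is clear in at least two
samples, then $e(\x)=\theta$. Otherwise $e(\x)=x_1$.
\end{lem}

\begin{proof}
Let $h_{j,\beta}=\sum_{v\in\beta}w_{(v,j)}$. Let $U_j$ be the $\Q$-span of
$w_0$ and of those elements of $D$ whose digits vanish in channel $j$.

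\medskip\noindent
{\bf Claim.} For fixed $j$, the numbers $h_{j,\beta}$ are linearly independent
over $\Q$ modulo $U_j$.
\medskip

To see this, suppose that a finite sum $\sum c_\beta h_{j,\beta}$ lies in
$U_j$. After clearing denominators we obtain a relation
$\sum d_iw_i\in\Z w_0$ with integers $d_i$ such that $|d_i|/M_i$ is bounded.
For each branch $\beta$ in the sum, $d_{(v,j)}=c_\beta$ for all large
$v\in\beta$. Lemma~\ref{Lem:Digits}(b) gives $c_\beta=0$, proving the claim.

We may therefore extend a basis of $U_j$, together with all the $h_{j,\beta}$,
to a basis of $\R$ over $\Q$. Let $C_j(x)$ be the finite set of branches
$\beta$ such that $h_{j,\beta}$ occurs in the expansion of $x$ in this basis.

The estimator first checks that all differences $x_a-x_b$ lie in $D$, and it
reads their digits. It then does the following in each channel $j$.
\begin{enumerate}
\item Find the first pair $a<b$ for which the string of $x_a-x_b$ is a sum of
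two signed branches with distinct underlying branches. The two summands are
unique, because the $\chi_\beta$ are linearly independent.
\item Check that exactly one summand has its branch in $C_j(x_a)$, and declare
that summand to be $d^j_a$.
\item Add the string of $x_1-x_a$, and declare the result to be $d_1^j$.
\end{enumerate}
The declared strings determine a value for $z_1$, and $e(\x)$ is $x_1$ minus
that value. If any search or check fails, then $e(\x)=x_1$. In particular
$e(\x)=x_1$ unless $x_1-x_2\in D$, so $e$ is Lebesgue measurable by
Lemma~\ref{Lem:Digits}(c).

Now fix $\theta$. Almost surely, the branches of the clear samples in channel
$j$ are distinct and avoid the finite set $C_j(\theta)$. Also, almost surely,
$d_a^j-d_b^j$ has an entry of absolute value greater than $2$ whenever
$a\neq b$ and at least one of the two is masked. So step (1) finds a pair
exactly when two samples are clear. In that case both members of the pair are
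clear, and the summands are $d_a^j$ and $-d^j_b$. Call their branches
$\beta_a$ and $\beta_b$. The other channels contribute an element of $U_j$ to
$z_a$, so
$$C_j(x_a)=C_j(\theta)\cup\{\beta_a\}.$$
This set contains $\beta_a$ and not $\beta_b$. Hence steps (2) and (3) return
the true strings.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Several}]
Under each $\mu_\theta^n$, the estimator of Lemma~\ref{Lem:Hamel} agrees
almost surely with a Borel function, and it equals $\theta$ with probability
at least $1-mnp^{n-1}$. If $n=2$, take $p=0$ and $m$ large. If $n\geq3$, take
$p=k^{-2}$ and $m=k^{2n-3}$ for a large integer $k$. Then $mnp^{n-1}=n/k$,
while Lemma~\ref{Lem:Invariant} gives $S_{\mu,n}\leq\exp(-k/32)$.
\end{proof}

\subsection{The compact case}

The same example works on the circle $\R/\Z w_0$. The functions $C_j$ have
period $w_0$ because $w_0\in U_j$, and differences of noise values lie in
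$[-w_0/4,w_0/4]$, where they can be read from their residues. So the proofs of
both lemmas apply. The theorem of \cite[Section 5]{abrams}, that on a compact
group every estimator is matched by a shift-invariant one, is stated for
distributions with a density. We see that for Lebesgue measurable estimators
this hypothesis cannot be dropped.

\section{One sample: general estimators}
\label{Sec:OneBound}

The estimator of Lemma~\ref{Lem:Hamel} uses the difference of two samples to
find out which basis elements are new. With one sample there is no difference
to consult, and we will see that no substitute can be built in ZFC.

From now on we allow randomization. A \emph{randomized estimator} assigns to
each $x\in\R$ a Borel probability distribution of guesses, with no condition
on how it depends on $x$. Let $p_\theta(z)$ be the probability that the guess
made at $x=\theta+z$ is within $\delta$ of $\theta$. The quality at $\theta$
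is the lower integral
\begin{equation}\label{Eqn:Lower}
\sup\left\{\int g\,d\mu: g\text{ Borel},\ 0\leq g\leq p_\theta\right\}.
\end{equation}
This agrees with (\ref{Def:Quality}) in the non-randomized case, and with
\cite[Section 3]{abrams} in the jointly measurable case. The supremum is
attained, by the pointwise supremum of a maximizing sequence. We write
$\Vt_{\mu,1}$ for the supremum of the worst-case qualities of randomized
estimators, so that $S_{\mu,1}\leq V_{\mu,1}\leq\Vt_{\mu,1}$. Note that
$S_{\mu,1}$ is the supremum of $\mu(I)$ over open intervals $I$ of length
$2\delta$.

If $t$ is a $k$-tuple, let $t_{-i}$ denote $t$ with its $i$th entry deleted.

\begin{dfn}\label{Def:Kappa}
For $k\geq1$, let $\Ax_k$ be the following statement. Whenever
$N_1,\ldots,N_k$ are functions from $[0,1]^{k-1}$ to the Lebesgue null subsets
of $[0,1]$, there is $t\in[0,1]^k$ with
$$t_i\notin N_i(t_{-i})\qquad\text{for }i=1,\ldots,k.$$
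Define $\kappa=\sup\{k:\Ax_k\text{ holds}\}$.
\end{dfn}

The statement $\Ax_1$ is trivially true, $\Ax_2$ is Freiling's axiom
$A_{\mathrm{null}}$ \cite{freiling}, and $\Ax_{k+1}$ implies $\Ax_k$. By the
isomorphism theorem for measures \cite[Theorem 17.41]{kechris}, we may replace
$[0,1]$ by any standard Borel space with an atomless probability measure.

The next lemma is standard; compare \cite{freiling,shipman}.

\begin{lem}\label{Lem:Values}
If $2^{\aleph_0}\leq\aleph_k$, then $\kappa\leq k$. If ZFC is consistent, then
it is consistent with each of the values $\kappa=1,2,\ldots,\infty$.
\end{lem}

\begin{proof}
Kuratowski \cite{kuratowski} proved that for $k\geq0$, a set $X$ has
cardinality at most $\aleph_k$ if and only if $X^{k+1}$ is a union of $k+1$
sets, the $i$th of which meets every line in the $i$th coordinate direction in
a countable set. Taking $X=[0,1]$ gives the first assertion.

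A Sierpi\'nski set is an uncountable subset of $[0,1]$ that meets every null
set in a countable set. If $\Ax_k$ fails and $X$ is a Sierpi\'nski set, then
the sets $\{t\in X^k:t_i\in N_i(t_{-i})\}$ form a decomposition of the above
kind, so $|X|\leq\aleph_{k-1}$. Now let $\lambda$ be $\aleph_k$ or
$\aleph_{\omega+1}$. Adding $\lambda$ random reals to a model of the
generalized continuum hypothesis gives a model in which $2^{\aleph_0}=\lambda$
and the added reals form a Sierpi\'nski set \cite{kunen}. In this model
$\kappa=k$ or $\kappa=\infty$, respectively.
\end{proof}

The axiom $\Ax_k$ concerns only null sets, but it implies a quantitative
substitute for Fubini's theorem.

\begin{lem}\label{Lem:Fubini}
Assume $\Ax_k$. Let $f_1,\ldots,f_k:\R^k\to\R$ be bounded. Suppose that for
each $i$ and each value of $\z_{-i}$, the function $f_i$ is Borel in $z_i$ and
satisfies $\int f_i\,d\mu(z_i)\geq q$. If $W$ is a bounded Borel function with
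$\sum f_i\leq W$ everywhere, then
$$kq\leq\int W\,d\mu^k.$$
\end{lem}

\begin{proof}
Let $W_i(z_1,\ldots,z_i)$ be the integral of $W$ over its last $k-i$
variables. The difference $W_i-W_{i-1}$ has integral zero in $z_i$, and these
differences add up to $W-W_0$. Subtracting $W_i-W_{i-1}$ from $f_i$, we may
assume that $W$ is constant.

Let $\Omega=\R^{\N}\times[0,1]$, with the product of $\mu^{\N}$ and Lebesgue
measure. (The last factor only serves to exclude atoms.) Given
$\omega^1,\ldots,\omega^k\in\Omega$, let $(z^i_l)_{l\geq1}$ be the sequence in
$\omega^i$, and put
$$F_i(\omega^1,\ldots,\omega^k)=
\liminf_{L\to\infty}\frac1L\sum_{l=1}^Lf_i(z^1_l,\ldots,z^k_l).$$
Fix all the arguments except $\omega^i$. The summands are then independent,
uniformly bounded random variables, each with mean at least $q$. By the strong
law of large numbers, $F_i\geq q$ unless $\omega^i$ lies in a null set
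depending on the other arguments. By $\Ax_k$ for $\Omega$, there is a point at
which $F_i\geq q$ for every $i$. At that point $kq\leq\sum F_i\leq W$.
\end{proof}

\begin{thm}\label{Thm:OneBound}
Assume $\Ax_k$. Let $W(z_1,\ldots,z_k)$ be the largest number of the $z_i$,
counted with multiplicity, that lie in one open interval of length $2\delta$.
Then for every distribution $\mu$,
$$\Vt_{\mu,1}\leq\frac1k\int W\,d\mu^k\leq S_{\mu,1}+\sqrt{2\pi/k}.$$
\end{thm}

\begin{proof}
Consider a randomized estimator of quality $q$. For each $\theta$, choose a
function $g_\theta$ attaining (\ref{Eqn:Lower}). Given $\z\in\R^k$, put
$$x=z_1+\cdots+z_k,\qquad\theta_i=x-z_i,\qquad f_i(\z)=g_{\theta_i}(z_i).$$
The shift $\theta_i$ does not depend on $z_i$. Hence $f_i$ is Borel in $z_i$,
with integral at least $q$.

For every $i$, the shift $\theta_i$ and the noise $z_i$ produce the same
sample $x$. A guess $y$ is within $\delta$ of $\theta_i$ exactly when $z_i$ is
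within $\delta$ of $x-y$, and this happens for at most $W(\z)$ values of $i$.
Averaging over the guess gives
$$\sum_if_i(\z)\leq\sum_ip_{\theta_i}(z_i)\leq W(\z).$$
The first inequality now follows from Lemma~\ref{Lem:Fubini}.

For the second, let $\Delta$ be the uniform distance between the distribution
function of $\mu$ and the empirical distribution function of $z_1,\ldots,z_k$.
Then $W/k\leq S_{\mu,1}+2\Delta$. The Dvoretzky--Kiefer--Wolfowitz inequality
in Massart's form \cite{massart} states that $\Pr(\Delta>t)\leq2\exp(-2kt^2)$.
Integrating gives $\E\Delta\leq\sqrt{\pi/(2k)}$.
\end{proof}

\section{One sample: an example}
\label{Sec:OneExample}

We finish by showing that the first bound in Theorem~\ref{Thm:OneBound} is
sharp at small tolerances. We need an atomless distribution carried by a Borel
set that is linearly independent over $\Q$. Such sets go back to von Neumann
\cite{vonneumann}, and the law of (\ref{Eqn:Explicit}) is an example. Indeed,
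if $\sum d_v/v!=0$ with bounded integers $d_v$, then the proof of
Lemma~\ref{Lem:Digits}(b) shows that $d_v=0$ for large $v$. Since distinct
branches have finite intersection, the numbers $\sum_{v\in\beta}1/v!$ are
distinct and linearly independent, and they form a compact set.

\begin{thm}\label{Thm:OneExample}
Let $\mu$ be atomless and carried by a Borel set $K$ that is linearly
independent over $\Q$. Then, with $1/\infty=0$,
$$\lim_{\delta\to0}S_{\mu,1}(\delta)=0
\qquad\text{and}\qquad
\lim_{\delta\to0}\Vt_{\mu,1}(\delta)=\frac1\kappa .$$
Without randomization, $V_{\mu,1}(\delta)\geq1/(\kappa+1)$ for every $\delta$.
If $\kappa=1$, some non-randomized estimator equals $\theta$ almost surely for
every $\theta$.
\end{thm}

\begin{proof}
Since $\mu$ is atomless, $S_{\mu,1}(\delta)\to0$, and the function $W$ of
Theorem~\ref{Thm:OneBound} tends to $1$ almost everywhere as $\delta\to0$. So
the limit of $\Vt_{\mu,1}(\delta)$ is at most $1/k$ whenever $\Ax_k$ holds. It
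remains to construct the estimators when $\kappa$ is finite.

In that case $\Ax_{\kappa+1}$ fails for $(K,\mu)$. Thus there are functions
$N_1,\ldots,N_{\kappa+1}$ from $K^\kappa$ to the $\mu$-null sets such that
every $t\in K^{\kappa+1}$ has $t_i\in N_i(t_{-i})$ for some $i$. For a finite
set $F\subset K$, let $N(F)$ be the union of the sets $N_i(t)$ over all $i$
and all $t\in F^\kappa$. This set is null, and it increases with $F$. Define
$$\sigma(F)=\{a\in F:a\notin N(F\setminus\{a\})\}.$$
Any $\kappa+1$ distinct elements of $\sigma(F)$ would contradict the choice of
the $N_i$, so
\begin{equation}\label{Eqn:Size}
|\sigma(F)|\leq\kappa .
\end{equation}
Also, since $N$ is increasing, every $z\in K\setminus(F\cup N(F))$ satisfies
\begin{equation}\label{Eqn:Survive}
z\in\sigma(F\cup\{z\})\subset\sigma(F)\cup\{z\}.
\end{equation}

Extend $K$ to a basis of $\R$ over $\Q$, and let $C(x)$ be the finite set of
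elements of $K$ that occur in the expansion of $x$. Our randomized estimator
picks $a$ uniformly from $\sigma(C(x))$ and guesses $x-a$. (If $\sigma(C(x))$
is empty, it guesses $x$.) Fix $\theta$ and let $F=C(\theta)$. For
$z\in K\setminus(F\cup N(F))$ we have $C(\theta+z)=F\cup\{z\}$. By
(\ref{Eqn:Size}) and (\ref{Eqn:Survive}), the estimator then picks $a=z$ with
probability at least $1/\kappa$. This holds for all $z$ in a Borel set of full
measure, so $\Vt_{\mu,1}(\delta)\geq1/\kappa$ for every $\delta$. When
$\kappa=1$ there is no random choice to make.

For general $\kappa$ we remove the randomization by extracting it from the
sample. Some care is needed, because $\sigma(F\cup\{z\})$ may depend on $z$ in
a nonmeasurable way. Let $u$ be the distribution function of $\mu$, so that
$u(z)$ is uniform on $[0,1]$. Fix $\epsilon>0$, and for each $l\geq1$ choose
an integer $L_l\geq l/\epsilon$. Divide $[0,1)$ into $l!$ equal intervals,
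indexed by the rankings of $\{1,\ldots,l\}$. For an $l$-element set
$X\subset K$, the fractional part of $L_l\sum_{a\in X}u(a)$ selects one of
these rankings, and we transfer it to $X$ by listing $X$ in increasing order.
Define $e(x)=x-a$, where $a$ is the highest element of $\sigma(C(x))$ in the
ranking of $C(x)$. Again put $e(x)=x$ if there is no such element.

Fix $\theta$, and let $F=C(\theta)$ and $l=|F|+1$. Of the $L_l$ intervals
$((i-1)/L_l,\,i/L_l)$, at most $l-1$ meet $u(F)$. Condition on $u(z)$ lying in
one of the others. Then the place of $z$ in the increasing list of
$F\cup\{z\}$ is constant, and the fractional part above is uniform. So the
ranking is uniform, and $z$ outranks every element of the fixed set
$\sigma(F)$ with probability at least $1/(\kappa+1)$. This is a Borel event.
On it, outside a null set, (\ref{Eqn:Survive}) gives $e(\theta+z)=\theta$.
Hence $Q(e)\geq(1-\epsilon)/(\kappa+1)$, and $\epsilon$ was arbitrary.
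\end{proof}

\begin{cor}
The equality $V_{\mu,1}=S_{\mu,1}$ holds for all $\mu$ and $\delta$ if and
only if $\Ax_k$ holds for every $k$. This statement is false if
$2^{\aleph_0}<\aleph_\omega$, and it is independent of ZFC if ZFC is
consistent. Furthermore, some atomless distribution has a one-sample estimator
that is almost surely exact for every $\theta$ if and only if Freiling's axiom
$\Ax_2$ fails.
\end{cor}

\begin{proof}
If $\kappa=\infty$, let $k\to\infty$ in Theorem~\ref{Thm:OneBound}. If
$\kappa<\infty$, Theorem~\ref{Thm:OneExample} gives $V_{\mu,1}>S_{\mu,1}$ for
the law of (\ref{Eqn:Explicit}) and small $\delta$. The second assertion now
follows from Lemma~\ref{Lem:Values}. For the last, if $\Ax_2$ holds and $\mu$
is atomless, then Theorem~\ref{Thm:OneBound} gives
$\lim_{\delta\to0}V_{\mu,1}(\delta)\leq1/2$, so no estimator is almost surely
exact. If $\Ax_2$ fails, Theorem~\ref{Thm:OneExample} provides one.
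\end{proof}

We remark that two finer questions are left open. When $2\leq\kappa<\infty$,
Theorem~\ref{Thm:OneExample} places the non-randomized limit
$\lim_{\delta\to0}V_{\mu,1}(\delta)$ between $1/(\kappa+1)$ and $1/\kappa$,
and we do not know its exact value. We also do not know whether the
probability $1-\epsilon$ in Theorem~\ref{Thm:Several} can be raised to $1$ in
ZFC when $n\geq3$.

\end{document}
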